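\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rd}{\mathcal{R}^{\mathrm{det}}_T}
\newcommand{\Rr}{\mathcal{R}^{\mathrm{ran}}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nest}{\mathsf{Nest}}
\newcommand{\Rand}{\mathsf{Rand}}

\title{The Price of $1D$ to $nD$: Asymptotically Tight Regret Bounds for Global Optimization via Robust Univariate Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much a noise robust univariate optimizer can guarantee in $d$ dimensions. Suppose that its average regret after $n$ queries with noise bound $\epsilon$ is at most $r(n)+\alpha\epsilon$ on some function class, where $\alpha>0$ and $r$ is a power-like rate such as $1/n$ or $(1+\ln n)/n$. Suppose also that the nested partial minima of the objective belong to this class. For fixed $d\geq2$ and $T\to\infty$, we show that the deterministic minimax regret, in the worst case over such classes, is $(1+o(1))\,d(1+\alpha)^{(d-1)/2}r(T^{1/d})$. The exponential factor is the square root of the one in the known guarantee. For $\alpha\geq1$, randomization changes its base from $1+\alpha$ to $\alpha$, and this is tight up to an absolute constant. We prove corresponding results for weakly robust optimizers with coefficient above one. The lower bounds hold for all multivariate algorithms, nested or not, and each uses a single specially constructed class for all dimensions.
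\end{abstract}

\section{Introduction}

In global optimization, we search for the minimum of an unknown function that is accessible only through its evaluations. The univariate problem is the best understood one, with methods going back to Piyavskii \cite{piyavskii} and Shubert \cite{shubert}. It is therefore natural to build multivariate methods from univariate ones. The classical construction is the nested scheme, in which every evaluation requested for one coordinate is produced by a minimization over the remaining coordinates. Strongin and Sergeyev \cite{strongin} give an account of this scheme, and Gergel et al. \cite{gergel} develop an adaptive version.

Since the inner minimizations are inexact, the outer optimizers receive noisy values. Bouttier et al. \cite{bouttier} analyze the Piyavskii--Shubert algorithm under such bounded perturbations. Gokcesu and Gokcesu \cite{source} turn the nested scheme into a meta algorithm for arbitrary optimizers with a noise tolerant regret bound. They call an optimizer strongly robust if noise of size $\epsilon$ adds at most $\alpha\epsilon$ to its average regret $r(n)$, and weakly robust if it adds at most $\beta\epsilon$ to the regret measured with the noisy values. Their $d$-dimensional guarantees exceed $r(T^{1/d})$ by the factors $d(1+\alpha)^{d-1}$ and $\frac12d(d+1)\beta^{d-1}$, respectively.

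For the class of all $L$-Lipschitz functions, a direct method attains the minimax regret $O(L\sqrt d\,T^{-1/d})$ \cite{lipschitz}, and the H\"older case is treated in \cite{holder}. The analysis of \cite{source} is more general. It only needs the univariate guarantee to hold for the functions on which the optimizer is run, so it transfers any structure that the optimizer can exploit. The lower bounds for Lipschitz classes do not say whether this transfer must cost an exponential factor. Li and Scarlett \cite{li} prove lower bounds that are exponential in the depth of a cascade, but their model concerns compositions of functions rather than partial minima. We are not aware of an earlier lower bound in terms of $\alpha$ or $\beta$.

The role of randomization is also unclear. It does not improve the minimax rate on H\"older classes \cite{nemirovsky,novak}. Krieg \cite{krieg} bounds its advantage on convex symmetric classes and notes that the advantage can be unbounded on other classes. These results leave open whether it improves the guarantee of a meta algorithm, which has to hold for every class.

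We answer both questions for fixed $d\geq2$ and large $T$, as summarized in Table~\ref{tab}. Our main result is the deterministic lower bound, whose leading constant is exact. It shows that nesting with geometrically increasing budgets has the best possible worst-case guarantee, even among algorithms that know the class and never call the univariate optimizer. Randomization improves this guarantee exponentially for strongly robust optimizers. For $\alpha=1$, the known factor is $d2^{d-1}$, the optimal deterministic factor is $d2^{(d-1)/2}$, and the optimal randomized factor is $\Theta(d)$. For weakly robust optimizers with $\beta>1$, randomization gains at most an absolute constant.

\begin{table}[t]
\centering
\caption{Worst-case average regret divided by $r(T^{1/d})$ as $T\to\infty$, for $d\geq2$, $\alpha>0$, $\beta>1$ and $r$ as in Definition~\ref{def:rate}. The upper right entry requires $\alpha\geq1$. The constants in $\Theta(\cdot)$ lie in $[1/64,3]$.}\label{tab}
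\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccc}
 & Bound of \cite{source} & Deterministic & Randomized\\\hline
Strong & $d(1+\alpha)^{d-1}$ & $d(1+\alpha)^{\frac{d-1}{2}}$ & $\Theta(d\alpha^{\frac{d-1}{2}})$\\
Weak & $\frac{d(d+1)}{2}\beta^{d-1}$ & $d\beta^{\frac{d-1}{2}}$ & $\Theta(d\beta^{\frac{d-1}{2}})$
\end{tabular}
\end{table}

\section{Preliminaries and the Meta Algorithms}

In this section, we state the setting of \cite{source} with the univariate class made explicit. We keep the robustness coefficients independent of the horizon and fix a rate of the following kind.

\begin{definition}\label{def:rate}
A rate is a nonincreasing function $r:[1,\infty)\to(0,\infty)$ such that $t\,r(t)$ is nondecreasing and, for some $p\in(0,1]$,
\begin{align}
\lim_{t\to\infty}r(\lambda t)/r(t)=\lambda^{-p}\quad\text{for all }\lambda>0.\label{eq:rv}
\end{align}
\end{definition}

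Examples are $t^{-p}$ and $(1+\ln t)/t$. Since $r$ is monotone and the limit is continuous, \eqref{eq:rv} holds uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

Let $\cH$ be a class of continuous functions $h:[0,1]\to[-1,1]$, and write $h_*=\min h$. A univariate optimizer $\Gamma$ is a deterministic rule that receives a horizon $n$ and a noise bound $\epsilon\geq0$, and then selects $x_1,\ldots,x_n\in[0,1]$ sequentially from the answers so far. The rule is defined for arbitrary real answers. Its guarantee concerns the answers $\tilde h(x)=h(x)+\epsilon(x)$, where $0\leq\epsilon(x)\leq\epsilon$.

\begin{definition}\label{def:robust}
The pair $(\cH,\Gamma)$ is strongly $\alpha$-robust if
\begin{align}
\frac1n\sum_{t=1}^nh(x_t)-h_*\leq r(n)+\alpha\epsilon\label{eq:strong}
\end{align}
for all $h\in\cH$, $n$, $\epsilon$ and $\epsilon(\cdot)$. It is weakly $\beta$-robust if, instead,
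\begin{align}
\frac1n\sum_{t=1}^n\tilde h(x_t)-h_*\leq r(n)+\beta\epsilon.\label{eq:weak}
\end{align}
\end{definition}

A strongly $\alpha$-robust pair is weakly $(1+\alpha)$-robust.

For a continuous $f:[0,1]^d\to\mathbb R$ and a prefix $v\in[0,1]^i$, let $F(v)$ be the minimum of $f(v,\cdot)$ over the last $d-i$ coordinates. The empty prefix gives $F(\emptyset)=f_*=\min f$. For $i<d$, we call $h_v(x)=F(v,x)$ a \emph{section} of $f$. The sections are the functions on which the nested scheme runs $\Gamma$.

\begin{definition}
The class $\cH_d$ consists of the continuous functions on $[0,1]^d$ whose sections all belong to $\cH$. Its minimax average regret is
\begin{align}
\Rd(\cH_d)=\inf\ \sup_{f\in\cH_d}\Big(\frac1T\sum_{t=1}^Tf(x_t)-f_*\Big),
\end{align}
where the infimum is over all deterministic algorithms with $T$ adaptive noiseless evaluations. We define $\Rr(\cH_d)$ in the same way with randomized algorithms and expected regret.
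\end{definition}

These algorithms may depend on $\cH$, $d$ and $T$ in any way. Throughout, $d\geq2$, and all limits are taken with $d$, $r$ and the robustness coefficient fixed. For $\kappa\geq1$, we set
\begin{align}
\rho_T(\kappa)=d\kappa^{\frac{d-1}{2}}r(T^{1/d}),\qquad\theta_i=\kappa^{\frac1p\left(i-\frac{d+1}{2}\right)}.\label{eq:theta}
\end{align}
We have $\prod_{i=1}^d\theta_i=1$. By \eqref{eq:rv}, as $\nu\to\infty$,
\begin{align}
\sum_{i=1}^d\kappa^{i-1}r(\lfloor\theta_i\nu\rfloor)=(1+o(1))\,d\kappa^{\frac{d-1}{2}}r(\nu).\label{eq:balance}
\end{align}

We use two meta algorithms, both of which access $\Gamma$ as a black box. Algorithm~\ref{alg:nest} is that of \cite{source}, except that an inner run reports its mean evaluation rather than its minimum. Algorithm~\ref{alg:rand} reports the result of more accurate runs at a few randomly selected queries.

\begin{algorithm}[t]
\caption{$\Nest(v)$ for a prefix $v$ of length $i-1$}\label{alg:nest}
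\begin{algorithmic}[1]
\STATE Parameters: $\kappa$ and $T_1,\ldots,T_d$
\STATE Let $\epsilon_d=0$ and $\epsilon_{j-1}=r(T_j)+\kappa\epsilon_j$ for $j=d,\ldots,1$
\STATE If $i=d+1$, evaluate and return $f(v)$
\STATE Run $\Gamma$ with horizon $T_i$ and noise bound $\epsilon_i$, answering each query $x$ with $\Nest(v,x)$
\STATE Return the mean of the $T_i$ answers
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Rand(v)$ for a prefix $v$ of length $i-1$}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Parameters: $\alpha$, $q$, $C$, $T_1,\ldots,T_d$ and $\sigma_1,\ldots,\sigma_d$
\STATE If $i=d+1$, evaluate and return $f(v)$
\STATE Run $\Gamma$ with horizon $T_i$ and noise bound $\sigma_i$, answering a new query $x$ with $\Rand(v,x)$ and a repeated query from memory
\STATE Draw $q$ of the $T_i$ queries independently and uniformly
\STATE For each drawn query $x$, run $\Nest(v,x)$ with $\kappa=1+\alpha$ and budgets $CT_1,\ldots,CT_d$
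\STATE Return the smallest of these $q$ outputs
\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}

\subsection{Deterministic}

\begin{lemma}\label{lem:nest}
Let $(\cH,\Gamma)$ be weakly $\kappa$-robust and $f\in\cH_d$. For $v$ of length $i-1$, $\Nest(v)$ makes $\prod_{j\geq i}T_j$ evaluations and returns their mean, which lies in $[F(v),F(v)+\epsilon_{i-1}]$.
\end{lemma}
\begin{proof}
We use downward induction on $i$, where the case $i=d+1$ is immediate. The answer to a query $x$ is a fixed function of $x$ with value in $[h_v(x),h_v(x)+\epsilon_i]$. Since $\min h_v=F(v)$, \eqref{eq:weak} bounds the mean answer by $F(v)+r(T_i)+\kappa\epsilon_i$. All inner runs have the same length, so the mean answer is the mean evaluation.
\end{proof}

\begin{theorem}\label{thm:detup}
Every weakly $\beta$-robust pair with $\beta\geq1$ satisfies
\begin{align}
\Rd(\cH_d)\leq(1+o(1))\rho_T(\beta),
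\end{align}
and every strongly $\alpha$-robust pair with $\alpha\geq0$ satisfies
\begin{align}
\Rd(\cH_d)\leq(1+o(1))\rho_T(1+\alpha).
\end{align}
The $o(1)$ terms do not depend on the pair.
\end{theorem}
\begin{proof}
Let $\kappa=\beta$ or $\kappa=1+\alpha$, respectively, and $T_i=\lfloor\theta_iT^{1/d}\rfloor$, so that $\prod_iT_i\leq T$. Run $\Nest(\emptyset)$ and spend the remaining queries on the best point found. By Lemma~\ref{lem:nest}, the average regret is at most $\epsilon_0=\sum_i\kappa^{i-1}r(T_i)$. The claim follows from \eqref{eq:balance}.
\end{proof}

For strongly robust optimizers, the sum $\epsilon_0$ already appears in the proof of \cite[Theorem 1]{source}, and only the choice of budgets is new. For weakly robust ones, reporting the mean also removes a second summation over the coordinates.

\subsection{Randomized}

In the base $1+\alpha$, the term $\alpha$ accounts for the selection of worse points, and the term $1$ for the inaccuracy of their values. We can nearly remove the second loss by evaluating a small random sample of the points again.

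\begin{theorem}\label{thm:ranup}
Let $\alpha\geq1$. For all large $T$, every strongly $\alpha$-robust pair satisfies
\begin{align}
\Rr(\cH_d)\leq3\rho_T(\alpha).
\end{align}
\end{theorem}
\begin{proof}
Fix $\eta>0$. Let $\kappa=\alpha$, $\nu=(T/d)^{1/d}$, $T_i=\lfloor\theta_i\nu\rfloor$ and $q=\lceil\sqrt\nu\rceil$. Define $\sigma_d=0$ and
\begin{align}
\mu_i=r(T_i)+\alpha\sigma_i,\qquad\sigma_{i-1}=(1+2\eta)\mu_i.
\end{align}
By \eqref{eq:rv}, there is an integer $C$, independent of $T$, such that $\sum_j(1+\alpha)^{j-1}r(CT_j)\leq\eta r(T_d)$ for large $T$. By Lemma~\ref{lem:nest}, each run of $\Nest(v,x)$ in Algorithm~\ref{alg:rand} then returns at most $h_v(x)+\eta\mu_i$. We run $\Rand(\emptyset)$ and spend the remaining queries on the best point found.

Consider a call with a prefix $v$ of length $i-1$. Its output is a mean of evaluations, so it is at least $F(v)$. We say that the call fails if its output exceeds $F(v)+\sigma_{i-1}$, and we let $\pi_i$ be the supremum of the failure probability over $v$. For the queries $x_t$ of $\Gamma$, put
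\begin{align}
\Delta=\frac1{T_i}\sum_{t=1}^{T_i}h_v(x_t)-F(v)\in[0,2].
\end{align}
If no direct subcall fails, \eqref{eq:strong} gives $\Delta\leq\mu_i$. By Markov's inequality, a drawn query then has $h_v(x)-F(v)>(1+\eta)\mu_i$ with probability at most $1/(1+\eta)$. The call fails only if all $q$ draws have this property. Hence,
\begin{align}
\pi_i\leq T_i\pi_{i+1}+(1+\eta)^{-q},\qquad\pi_{d+1}=0.
\end{align}
Both $\pi_i$ and $T_i\pi_{i+1}$ are therefore $O(\nu^d(1+\eta)^{-q})$. This is $o(r(\nu))$, because $r(\nu)\geq r(1)/\nu$. In particular, $\E\Delta\leq(1+o(1))\mu_i$ uniformly in $v$.

Let $\Pi_i=\prod_{j\geq i}T_j$. The largest possible number $n_i$ of evaluations in the call satisfies $n_i\leq T_in_{i+1}+qC^d\Pi_{i+1}$. Since $q=o(T_i)$, we get $n_i\leq(1+o(1))\Pi_i$. As $\Pi_1\leq T/d$, the run fits in the horizon.

Let $R_i$ be the supremum over $v$ of the expected sum of $f-F(v)$ over the evaluations of the call. We split each summand into $f-h_v(x)$ and $h_v(x)-F(v)$, where $x$ is its $i$th coordinate. The expected sum is then at most
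\begin{align*}
T_iR_{i+1}+T_in_{i+1}\E\Delta+qC^d\Pi_{i+1}(\E\Delta+\eta\mu_i).
\end{align*}
Thus, $R_i\leq T_iR_{i+1}+(1+o(1))\Pi_i\mu_i$ with $R_{d+1}=0$. Since $\alpha\geq1$, we have $\mu_i\leq\sigma_0$, and so
\begin{align}
R_1\leq(1+o(1))\Pi_1d\sigma_0\leq(1+o(1))T\sigma_0.
\end{align}
Each remaining query has expected regret at most $\sigma_0+2\pi_1$. The expected average regret is therefore at most $(2+o(1))\sigma_0$. By \eqref{eq:balance} and $r(\nu)\leq d^{1/d}r(T^{1/d})$,
\begin{align}
\sigma_0\leq(1+o(1))(1+2\eta)^dd^{1/d}\rho_T(\alpha).
\end{align}
As $2d^{1/d}\leq2\cdot3^{1/3}<3$, a small enough $\eta$ gives the claim.
\end{proof}

\section{Lower Bounds}

We build the hard objectives on finite grids. We first show how grid constructions at all scales combine into one robust pair, and then give the two constructions.

Fix $\kappa\geq1$ and one robustness requirement, either strong with $\alpha>0$ or weak with $\beta>1$. We define the \emph{excess} of a query $x$ as
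\begin{align}
h(x)-h_*-\alpha\epsilon\quad\text{or}\quad\tilde h(x)-h_*-\beta\epsilon,
\end{align}
respectively. The requirement says that $n$ queries have total excess at most $n\,r(n)$. With $\gamma=\alpha$ or $\gamma=\beta-1$, respectively, we have $\gamma>0$ and
\begin{align}
\text{excess of }x\leq h(x)-h_*-\gamma\epsilon.\label{eq:gamma}
\end{align}

\subsection{Grid profiles}

A \emph{configuration} $(d,K,\nu)$ consists of a dimension $d\geq2$, an integer $K\geq K_0$ and a scale $\nu$ that is a positive integer power of $1+1/K$. The constant $K_0\geq20$ is chosen later. The scale will be of order $T^{1/d}$, and $K$ controls the loss in the leading constant. With $\theta_i$ from \eqref{eq:theta}, for $1\leq i\leq d+1$, let
\begin{align}
N_i&=e^{1/p}\theta_i\nu, & \delta_i&=(1-\tfrac1K)\,p\,\theta_i^{-p}r(\nu),\\
a&=d\delta_1/p, & \Lambda&=e^{a/\delta_{d+1}},\\
m&=\lceil\sqrt{K\Lambda N_d}\,\rceil, & M&=m^2.
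\end{align}
For $i\leq d$, these satisfy
\begin{align}
\delta_i&=\kappa\delta_{i+1}, & a&=(1-\tfrac1K)\,d\kappa^{\frac{d-1}{2}}r(\nu),\label{eq:a}\\
\frac\Lambda M&\leq\frac1{KN_i}, & \prod_{j=1}^dN_j&=e^{a/\delta_1}\nu^d.\label{eq:N}
\end{align}
The quantities $\Lambda$, $N_i/\nu$, $\delta_i/r(\nu)$ and $a/r(\nu)$ do not depend on $\nu$, and $M=\Theta(\nu)$. Below, ``large $\nu$'' allows a threshold that depends on $d$ and $K$. We write $\ln_+t=\max\{\ln t,0\}$ and
\begin{align}
\Phi_i(n)=\int_0^n\delta_i\ln_+\frac{N_i}{et}\,dt=\max_{0<k\leq n}k\delta_i\ln\frac{N_i}{k},\label{eq:Phi}
\end{align}
with $\Phi_i(0)=0$. The maximum is over real $k$ and is attained at $k=\min\{n,N_i/e\}$.

\begin{lemma}\label{lem:rate}
For large $\nu$, all $i\leq d$ and all $n\geq1$,
\begin{align}
\min\{na,\ \Phi_i(n)+3ma\}\leq(1-\tfrac1{2K})\,n\,r(n).
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:rv}, there is an $\eta>0$, independent of $\nu$, with $r(\eta\nu)\geq2a$ for large $\nu$. This settles $n\leq\eta\nu$. For $n>\eta\nu$, let $k=\min\{n,N_i/e\}$. The ratio $k/\nu$ stays in a compact subset of $(0,\infty)$. Using $1+\ln t\leq t$, we get, uniformly in $n$,
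\begin{align*}
\delta_i\ln\frac{N_i}k&=(1-\tfrac1K)\theta_i^{-p}r(\nu)\big(1+\ln[(\theta_i\nu/k)^p]\big)\\
&\leq(1-\tfrac1K)(\nu/k)^pr(\nu)\\
&=(1-\tfrac1K+o(1))\,r(k).
\end{align*}
Since $k\,r(k)\leq n\,r(n)$, we have $\Phi_i(n)\leq(1-\frac1K+o(1))n\,r(n)$. The term $3ma=O(\sqrt\nu\,r(\nu))$ is negligible compared with $n\,r(n)\geq\eta\nu\,r(\eta\nu)$.
\end{proof}

\begin{definition}\label{def:system}
A profile system assigns to every configuration with large $\nu$ a grid $X=\{1,\ldots,|X|\}$ with $M\leq|X|\leq2M$, and sets $\cG_i(z)$ for $1\leq i\leq d$ and $1\leq z\leq M$. Their members are functions $g:X\to[0,a]$ with $\max g=g(z)$, and the following hold.
\begin{itemize}
\item[(P1)] The set $\cG_i(z)$ is convex and contains $0$. If it contains $g$, it contains $\min\{g,c\}$ for every $c\geq0$.
\item[(P2)] For each $i$, there is a deterministic routine that queries points of $X$ and knows $\epsilon$ but not $z$. For every $g\in\bigcup_z\cG_i(z)$, every noise and every $n$, its first $n$ queries on $h=-g$ have total excess at most $\Phi_i(n)+3ma$.
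\end{itemize}
A tree with center $z\in\{1,\ldots,M\}^d$ assigns a depth $D(v)$ to each $v\in X^0\cup\cdots\cup X^d$ so that, for $1\leq i\leq d$ and $v\in X^{i-1}$,
\begin{align}
D(v,\cdot)\in\cG_i(z_i),\qquad D(v,z_i)=D(v).\label{eq:tree}
\end{align}
\end{definition}

\subsection{One class for arbitrary $d$ and $T$}

Fix a profile system. A \emph{type} $\tau=(d,K,\nu,i)$ is a configuration together with a coordinate $i\leq d$. We store the type of a function in its value at $1$, and its profile in $[0,\frac12]$. For the latter, we place the grid point $j\in X$ at $j/(2|X|)$.

Let $c_K=\min\{1,r(1)/(4K)\}$. Choose pairwise disjoint open intervals $J_{d,K}\subset(0,c_K)$, one for each of the countably many pairs $(d,K)$. For fixed $(d,K)$, the numbers $a$ are summable over the scales, by \eqref{eq:rv} and the ratio test. We discard finitely many scales for each $(d,K)$, so that the remaining ones satisfy Lemma~\ref{lem:rate}, Definition~\ref{def:system}, $a\leq c_K$ and $\sum_\nu2da/\gamma<|J_{d,K}|$. We can then give the remaining types pairwise disjoint intervals
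\begin{align}
[\ell_\tau,\ell_\tau+a/\gamma]\subset J_{d,K},
\end{align}
with $\ell_\tau$ increasing in $i$ within each configuration.

Let $\cH^\tau$ consist of the continuous $h:[0,1]\to[-a,1]$ that have $h(1)=\ell_\tau$ and satisfy one of the following conditions.
\begin{itemize}
\item[(i)] $h=h_*$ on $[0,\frac12]$.
\item[(ii)] $h\leq0$ on $[0,\frac12]$, $h$ attains its minimum on the grid, and the restriction of $-h$ to the grid is in $\bigcup_z\cG_i(z)$.
\end{itemize}
We set $\cH=\bigcup_\tau\cH^\tau$. The optimizer $\Gamma$ first queries $1$. If the answer lies in the interval of some type, it runs the routine of that type from then on. Otherwise, it keeps querying $0$.

\begin{lemma}\label{lem:class}
The pair $(\cH,\Gamma)$ meets the robustness requirement.
\end{lemma}
\begin{proof}
Let $h\in\cH^\tau$. The first query has excess at most
\begin{align}
\ell_\tau+a\leq r(1)/(2K)\leq n\,r(n)/(2K).
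\end{align}
All later queries lie in $[0,\frac12]$, where $h-h_*\leq a$. If (i) holds or $\epsilon>a/\gamma$, their excesses are nonpositive by \eqref{eq:gamma}. Otherwise, (ii) holds and the first answer identifies $\tau$. The later queries then have total excess at most $\min\{na,\Phi_i(n)+3ma\}$, by \eqref{eq:gamma} and (P2). Lemma~\ref{lem:rate} completes the proof.
\end{proof}

Next, we turn trees into Lipschitz objectives. Under ordinary multilinear interpolation, one query would touch $2^d$ grid points and we would lose the leading constant. We therefore interpolate in narrow strips with random positions.

\begin{lemma}\label{lem:lift}
Fix a remaining configuration. Each tree $D$ and each $\zeta\in\{1,\ldots,K\}^d$ define a function $f_{D,\zeta}\in\cH_d$, with Lipschitz constant $O(\nu r(\nu))$, such that the following holds. For every deterministic algorithm with $T$ queries, there are sets $Q_\zeta\subseteq X^d$, independent of $D$, for which
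\begin{itemize}
\item the mean of $|Q_\zeta|$ over $\zeta$ is at most $(1+1/K)^dT$;
\item if $D$ vanishes on $Q_\zeta$, every query of the algorithm on $f_{D,\zeta}$ has regret at least $D(\emptyset)$.
\end{itemize}
\end{lemma}
\begin{proof}
Divide each gap between consecutive grid points into $K$ equal parts. For $1\leq k\leq K$, define a continuous partition of unity $\{\lambda_j^k\}_{j\in X}$ on $[0,1]$ as follows. The weight $\lambda^k_j$ equals one at the grid point $j$. In the $k$th part of the next gap, the weight passes linearly from $j$ to $j+1$. All weights are locally constant outside these transitions. For $u\in[0,1]^i$, let
\begin{align}
\bar D(u)=\sum_{v\in X^i}D(v)\prod_{j=1}^i\lambda_{v_j}^{\zeta_j}(u_j).
\end{align}
Write $\ell_1<\cdots<\ell_d$ for the values $\ell_\tau$ of the configuration, and let $w_i(x)=\ell_i-2(\ell_i+a)(1-x)$. Thus, $w_i\leq w_i(1)=\ell_i$, and $w_i\leq-a$ on $[0,\frac12]$. We define
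\begin{align}
f_{D,\zeta}(u)=\max\{-\bar D(u),w_1(u_1),\ldots,w_d(u_d)\}.
\end{align}
Its slope in each coordinate is at most $\max\{2|X|Ka,4\}$, which is $O(\nu r(\nu))$.

By \eqref{eq:tree}, extending a prefix cannot increase $\bar D$. Extending it by the coordinates of the center preserves $\bar D$ and keeps the new terms $w_j$ at most $-a$. Therefore, for $u\in[0,1]^i$,
\begin{align}
F(u)=\max\{-\bar D(u),w_1(u_1),\ldots,w_i(u_i)\}.
\end{align}
In particular, $f_*=-D(\emptyset)$. For $u\in[0,1]^{i-1}$, the section is
\begin{align}
h_u(x)=\max\{-\bar D(u,x),\,c,\,w_i(x)\},
\end{align}
where $c=\max\{-a,w_1(u_1),\ldots,w_{i-1}(u_{i-1})\}<\ell_i$. It takes values in $[-a,\ell_i]$, equals $\ell_i$ at $1$, and is minimal at the grid point $z_i$. If $c\geq0$, it satisfies (i). If $c<0$, it is nonpositive on $[0,\frac12]$, and $-h_u=\min\{\bar D(u,\cdot),-c\}$ on the grid. There, $\bar D(u,\cdot)$ is a convex combination of members of $\cG_i(z_i)$, so (P1) gives (ii). Hence, $f_{D,\zeta}\in\cH_d$.

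The zero tree gives a function $f_0\geq0$ that does not depend on $\zeta$. Run the algorithm on $f_0$. Let $Q_\zeta$ consist of the $v\in X^d$ that have positive weight $\prod_j\lambda_{v_j}^{\zeta_j}(u_j)$ at some query $u$. A coordinate $u_j$ has two positive weights for at most one value of $\zeta_j$, and one positive weight otherwise. This gives the bound on the mean size. If $D$ vanishes on $Q_\zeta$, then $f_{D,\zeta}=f_0$ at all these queries. The algorithm therefore makes the same queries on $f_{D,\zeta}$, and all their values are nonnegative.
\end{proof}

\subsection{Deterministic}

Let $\alpha>0$, $\kappa=1+\alpha$ and $K_0=\max\{20,\lceil2+2/\alpha\rceil\}$, and take the strong requirement. Our starting point is the familiar fact that a deterministic algorithm can be defeated by changing a function only where it looks; see, e.g., \cite{krieg}. Here, the changes in each section must stay within the regret budget of the univariate optimizer. A point whose depth is reduced by a factor of at most $\kappa$ is not charged to this budget, which produces the exponential growth.

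Let $X=\{1,\ldots,2M\}$, and divide its lower half $\{1,\ldots,M\}$ into $m$ blocks of $m$ consecutive points. For $z\leq M$, let $Z(z)$ consist of the points that precede $z$ in its block, together with all points of the upper half except $z+M$. Let $\cG_i(z)$ consist of the $g:X\to[0,a]$ that satisfy, with $b=\max g$,
\begin{align}
&g(z)=g(z+M)=b,\qquad g=0\text{ on }Z(z),\label{eq:B1}\\
&\sum_{x=1}^M(b-\kappa g(x))\leq0,\label{eq:B2}\\
&\sum_{x\in S}(b-\kappa g(x))\leq\Phi_i(|S|)+ma\label{eq:B3}
\end{align}
for every $S\subseteq\{1,\ldots,M\}$. The zeros before $z$ will lead the routine to $z$, and the point $z+M$ will confirm it.

\begin{lemma}\label{lem:B}
These sets form a profile system.
\end{lemma}
\begin{proof}
For fixed $z$, we have $b=g(z)$. The constraints, including $0\leq g\leq g(z)\leq a$, are then linear and hold for $g=0$. For $0\leq c<b$,
\begin{align}
c-\kappa\min\{g(x),c\}\leq\frac cb\,(b-\kappa g(x)).
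\end{align}
The right sides of \eqref{eq:B2} and \eqref{eq:B3} are nonnegative, so (P1) follows.

For (P2), the routine scans the blocks in turn. It queries the points of a block from left to right until it receives a negative answer or the block ends. After a negative answer at $x$, it tests $x+M$. If this answer is also negative, it stays at $x+M$ forever. Otherwise, it moves to the next block. If the scan ends, the routine queries the skipped points of the lower half, and then sweeps the lower half repeatedly.

By \eqref{eq:B1}, the routine can only stay at $z+M$, where the excess is nonpositive. There are at most $m$ tests, with total excess at most $ma$. It remains to bound the excesses $b-g(x)-\alpha\epsilon$ in the lower half.

If $\kappa\epsilon\geq b$, each of them is at most $(b-\kappa g(x))/\kappa$. The queries in the lower half form complete sweeps followed by a partial sweep. By \eqref{eq:B2} and \eqref{eq:B3}, their total excess is at most $\Phi_i(n)+ma$.

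If $\kappa\epsilon<b$, the answers at $z$ and $z+M$ are negative, while those on $Z(z)$ are nonnegative. The routine thus reaches $z+M$ during the scan, and its queries in the lower half are distinct. At most $m$ of them have negative answers, and these contribute at most $ma$. The others satisfy $g(x)\leq\epsilon$, so their excesses are at most $b-\kappa g(x)$. By \eqref{eq:B3}, they contribute at most $\Phi_i(n)+ma$.

In both cases, the total is at most $\Phi_i(n)+3ma$.
\end{proof}

\begin{lemma}\label{lem:tree}
For large $\nu$ and every $Q\subseteq X^d$ with $(1+1/K)^d|Q|\leq\nu^d$, there is a tree that vanishes on $Q$ and has $D(\emptyset)=a$.
\end{lemma}
\begin{proof}
Given a center $z$, we measure how heavily a prefix is queried by a weight $W$. On $X^d$, let $W$ be the indicator of $Q$. For $v\in X^{i-1}$, let
\begin{align}
W(v)=\sum_{x\in X}\Big(\frac1{N_i}+\Lambda\mathbf 1_{\{z_i,z_i+M\}}(x)\Big)W(v,x).\label{eq:W}
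\end{align}
If $z$ is uniformly random, each $x\in X$ belongs to $\{z_i,z_i+M\}$ with probability $1/M$. By independence and \eqref{eq:N},
\begin{align*}
\E W(\emptyset)=|Q|\prod_{i=1}^d\Big(\frac1{N_i}+\frac\Lambda M\Big)\leq\frac{(1+1/K)^d|Q|}{e^{a/\delta_1}\nu^d}.
\end{align*}
We can thus fix $z$ with $W(\emptyset)\leq e^{-a/\delta_1}$. For $v\in X^i$, define the cap
\begin{align}
U(v)=\delta_{i+1}\ln_+(1/W(v)),
\end{align}
which is infinite when $W(v)=0$. Set $D(\emptyset)=a$ and, for $v\in X^{i-1}$,
\begin{align}
D(v,x)=\begin{cases}0,&x\in Z(z_i),\\ \min\{D(v),U(v,x)\},&\text{otherwise.}\end{cases}
\end{align}
Then $D\leq U$ at every prefix, including the empty one. Since $U=0$ on $Q$, the depths vanish on $Q$.

We verify \eqref{eq:tree}. Fix $v\in X^{i-1}$, and put $b=D(v)$ and $g=D(v,\cdot)$. If $b=0$, then $g=0$. Otherwise, $b\leq U(v)$ gives
\begin{align}
W(v)\leq e^{-b/\delta_i}\leq1.\label{eq:inv}
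\end{align}
Call $x$ light if $W(v,x)\leq1/\Lambda$. A light point has $U(v,x)\geq\delta_{i+1}\ln\Lambda\geq a$, so $g(x)=b$ unless $x\in Z(z_i)$. By \eqref{eq:W} and \eqref{eq:inv}, both $z_i$ and $z_i+M$ are light. This proves \eqref{eq:B1} and $D(v,z_i)=D(v)$.

By the same two relations, at most $\Lambda N_i\leq M/K$ points are not light. For large $\nu$, at most $m\leq M/K$ points of the lower half lie in $Z(z_i)$. Since $K\geq2+2/\alpha$,
\begin{align}
\sum_{x=1}^Mg(x)\geq(1-2/K)Mb\geq Mb/\kappa,
\end{align}
which is \eqref{eq:B2}.

For \eqref{eq:B3}, the points of $S\cap Z(z_i)$ contribute at most $ma$. Let $S'$ consist of the other points of $S$ for which $\xi_x=b-\kappa g(x)$ is positive. For these, $g(x)<b$, and hence
\begin{align}
\kappa g(x)=\kappa U(v,x)\geq\delta_i\ln(1/W(v,x)).
\end{align}
Together with \eqref{eq:W} and \eqref{eq:inv}, this yields
\begin{align}
\sum_{x\in S'}e^{\xi_x/\delta_i}\leq e^{b/\delta_i}\sum_{x\in X}W(v,x)\leq N_i.
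\end{align}
If $S'$ is nonempty, Jensen's inequality and \eqref{eq:Phi} give
\begin{align}
\sum_{x\in S'}\xi_x\leq|S'|\,\delta_i\ln\frac{N_i}{|S'|}\leq\Phi_i(|S|),
\end{align}
which proves \eqref{eq:B3}.
\end{proof}

\begin{theorem}\label{thm:detlow}
For every rate $r$ and every $\alpha>0$, there is a strongly $\alpha$-robust pair $(\cH,\Gamma)$ such that, for every $d\geq2$,
\begin{align}
\lim_{T\to\infty}\frac{\Rd(\cH_d)}{r(T^{1/d})}=d(1+\alpha)^{\frac{d-1}{2}}.
\end{align}
For every $\beta>1$, there is a weakly $\beta$-robust pair for which this limit is $d\beta^{(d-1)/2}$ for every $d\geq2$.
\end{theorem}
\begin{proof}
Take the pair given by Lemmas~\ref{lem:class} and~\ref{lem:B}. Fix $d$ and $K$, let $T$ be large, and let $\nu$ be the smallest scale with $\nu\geq(1+1/K)^2T^{1/d}$. For any deterministic algorithm, Lemma~\ref{lem:lift} provides a $\zeta$ with $|Q_\zeta|\leq(1+1/K)^dT$. Lemma~\ref{lem:tree} applies to $Q_\zeta$, so the algorithm has average regret at least $a$ on some member of $\cH_d$.

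Since $\nu\leq(1+1/K)^3T^{1/d}$ and $t\,r(t)$ is nondecreasing, \eqref{eq:a} gives
\begin{align}
\Rd(\cH_d)\geq a\geq\frac{1-1/K}{(1+1/K)^3}\,\rho_T(1+\alpha).\label{eq:finiteK}
\end{align}
The pair does not depend on $K$. We let $T\to\infty$ and then $K\to\infty$, and Theorem~\ref{thm:detup} supplies the matching upper bound. For the last claim, take $\alpha=\beta-1$.
\end{proof}

\subsection{Randomized}

Let $K_0=20$. We take either the weak requirement with $\kappa=\beta>1$, or the strong requirement with $\kappa=\alpha\geq1$. The profiles are now shallow funnels, each with a narrow well that is $\kappa$ times deeper. Noise that hides the funnel also hides the well.

Let $X=\{1,\ldots,M\}$, with distances measured between the integer indices, and let
\begin{align}
\omega_i(u)=\delta_i\ln_+\frac{uN_i}{eM}.
\end{align}
Let $\cG_i(z)$ consist of the $g:X\to[0,a]$ with $\max g=g(z)=b$ such that
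\begin{align}
\kappa g(x)&\geq b-\omega_i(|x-z|)&&\text{for }x\neq z,\label{eq:A1}\\
g(x)&=0&&\text{for }|x-z|>m.\label{eq:A2}
\end{align}
The routine below is a variant of the Piyavskii--Shubert rule. Its analysis adapts the standard packing argument for that rule, as presented in \cite{bouttier}.

\begin{lemma}\label{lem:A}
These sets form a profile system.
\end{lemma}
\begin{proof}
For fixed $z$, the constraints are linear and hold for $g=0$. Since $\kappa\geq1$, they are preserved when $g$ is replaced by $\min\{g,c\}$. This proves (P1).

For (P2), let $y_s=\epsilon-\tilde h(x_s)$, which lies in $[g(x_s),g(x_s)+\epsilon]$. Define
\begin{align}
u_s(x)=\begin{cases}y_s,&x=x_s,\\ \kappa y_s+\omega_i(|x-x_s|),&x\neq x_s.\end{cases}
\end{align}
The routine starts at $x_1=1$ and takes $x_t$ to be the first maximizer of $\min_{s<t}u_s$ on $X$. By $g(z)=b$ and \eqref{eq:A1}, we have $u_s(z)\geq b$ for all $s$. Hence,
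\begin{align}
u_s(x_t)\geq b\quad\text{for all }s<t.\label{eq:opt}
\end{align}
Under either requirement, the excess at time $t$ is at most
\begin{align}
\xi_t=\tilde h(x_t)+b-\kappa\epsilon=b-y_t-(\kappa-1)\epsilon\leq a.
\end{align}
We only need to consider the times with $\xi_t>0$. At such a time, $y_t<b$, so \eqref{eq:opt} shows that $x_t$ is never queried again. At most $2m+1$ of these times therefore have $|x_t-z|\leq m$.

At the others, $g(x_t)=0$, so $y_t\leq\epsilon$ and $\xi_t\leq b-\kappa y_t$. For two of them with $s<t$, \eqref{eq:opt} gives $\xi_s\leq\omega_i(|x_t-x_s|)$. Among any $k\geq2$ points of $X$, two are within distance $M/(k-1)$. The $k$th largest of these $\xi_t$ is thus at most
\begin{align}
\omega_i\Big(\frac M{k-1}\Big)=\delta_i\ln_+\frac{N_i}{e(k-1)}.
\end{align}
By \eqref{eq:Phi}, the sum of these bounds over $2\leq k\leq n$ is at most $\Phi_i(n)$. Adding $a$ for the largest term, the total excess is at most $\Phi_i(n)+(2m+2)a\leq\Phi_i(n)+3ma$.
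\end{proof}

For a center $z$, define $D_z(\emptyset)=a/2$ and, for $v\in X^{i-1}$, let $D_z(v,z_i)=D_z(v)$ and
\begin{align}
D_z(v,x)=\frac1\kappa\max\{D_z(v)-\omega_i(|x-z_i|),0\}\label{eq:Dz}
\end{align}
for $x\neq z_i$.

\begin{lemma}\label{lem:hit}
For large $\nu$, every $D_z$ is a tree. If $z$ is uniformly random, then $\Pr(D_z(v)>0)\leq(11/\nu)^d$ for every $v\in X^d$.
\end{lemma}
\begin{proof}
Each profile $D_z(v,\cdot)$ is maximal at $z_i$ and satisfies \eqref{eq:A1} by construction. As $\nu\to\infty$, the ratio $N_i/M$ is bounded away from zero, $a/\delta_i$ is constant and $m\to\infty$. Hence, $\omega_i(m)\geq a$ for large $\nu$, which gives \eqref{eq:A2}.

Fix $v\in X^d$. For $0\leq i\leq d$, let $b_i=D_z(v_1,\ldots,v_i)$ and
\begin{align}
V_i=e^{2b_i/\delta_{i+1}}\,\mathbf 1\{b_i>0\}.
\end{align}
Then $V_0=e^{a/\delta_1}$, and each $V_i$ is either zero or in $[1,\Lambda]$. If $z_i=v_i$, we have $V_i\leq\Lambda V_{i-1}$. Otherwise, \eqref{eq:Dz} and $\delta_i=\kappa\delta_{i+1}$ give
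\begin{align}
V_i\leq V_{i-1}e^{-2\omega_i(|v_i-z_i|)/\delta_i}.
\end{align}
Moreover,
\begin{align*}
\sum_{u\geq1}e^{-2\omega_i(u)/\delta_i}\leq\int_0^\infty\min\Big\{1,\Big(\frac{eM}{uN_i}\Big)^2\Big\}du=\frac{2eM}{N_i}.
\end{align*}
Each positive distance occurs for at most two values of $z_i$, and $V_{i-1}$ is independent of $z_i$. By \eqref{eq:N} and $K\geq20$,
\begin{align}
\E V_i\leq\Big(\frac\Lambda M+\frac{4e}{N_i}\Big)\E V_{i-1}\leq\frac{11}{N_i}\E V_{i-1}.
\end{align}
Therefore, $\Pr(b_d>0)\leq\E V_d\leq e^{a/\delta_1}11^d/\prod_iN_i=(11/\nu)^d$.
\end{proof}

\begin{theorem}\label{thm:ranlow}
For every rate $r$ and every $\alpha\geq1$, there is a strongly $\alpha$-robust pair $(\cH,\Gamma)$ such that, for every $d\geq2$,
\begin{align}
\liminf_{T\to\infty}\frac{\Rr(\cH_d)}{r(T^{1/d})}\geq\frac1{64}\,d\alpha^{\frac{d-1}{2}}.
\end{align}
For every $\beta>1$, there is a weakly $\beta$-robust pair that satisfies the same bounds with $\beta$ in place of $\alpha$.
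\end{theorem}
\begin{proof}
Take the pair given by Lemmas~\ref{lem:class} and~\ref{lem:A}. Fix $d$ and $K$, let $T$ be large, and let $\nu$ be the smallest scale with $\nu\geq24T^{1/d}$. Draw $z$ and $\zeta$ independently and uniformly, and use the objective $f_{D_z,\zeta}$. By the usual averaging argument \cite{novak}, we may fix the random choices of the algorithm and bound its expected regret under this distribution.

The set $Q_\zeta$ does not depend on $z$. By Lemmas~\ref{lem:lift} and~\ref{lem:hit}, the probability that $D_z$ does not vanish on it is at most
\begin{align}
(1+1/K)^d\,T\,(11/\nu)^d\leq2^{-d}\leq1/4.
\end{align}
The expected average regret is thus at least $\frac34\cdot\frac a2$. Since $\nu\leq24(1+1/K)T^{1/d}$, \eqref{eq:a} gives
\begin{align}
\Rr(\cH_d)\geq\frac{3a}8\geq\frac1{64}\cdot\frac{1-1/K}{1+1/K}\,\rho_T(\kappa).\label{eq:finiteKran}
\end{align}
We let $T\to\infty$ and then $K\to\infty$.
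\end{proof}

Theorems~\ref{thm:detup}--\ref{thm:ranlow} together give Table~\ref{tab}.

\begin{remark}
The lower bounds also hold for the regret of the best query, by Lemma~\ref{lem:lift}. They persist when the algorithm knows a Lipschitz constant, as assumed in \cite{source}. Indeed, for fixed $d$ and $K$, the objectives behind \eqref{eq:finiteK} and \eqref{eq:finiteKran} have Lipschitz constant $O(T^{1/d}r(T^{1/d}))$, uniformly over the algorithms. For $r(t)=1/t$, this bound does not depend on $T$.
\end{remark}

\begin{remark}
The lower bounds concern the worst robust class, not the class of all $L$-Lipschitz functions. They are asymptotic in $T$, and for $\kappa>1$, the horizons and Lipschitz bounds in our proofs grow at least doubly exponentially with $d$. We have not proved lower bounds for $\alpha=0$ or $\beta=1$. For $0<\alpha<1$, Theorem~\ref{thm:ranup} applied with coefficient one gives the randomized factor $3d$, so the exponential gain over deterministic algorithms remains. The optimal randomized factor in that range is left open.
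\end{remark}

\end{document}
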